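# Sharp noise levels in range-relaxed iterated Tikhonov Kaczmarz methods: optimal error rates for large systems of linear ill-posed equations with random noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaczmarz type regularization methods are given a noise level $\delta_i$ for each of $N$ equations and skip an equation whose residual is at most $\tau\delta_i$. We show that, for large $N$, their error can be governed by the *slack* between this threshold and the true size of the noise, rather than by the noise itself. We consider linear systems with data blocks of fixed finite dimension, independent random noise, and source conditions of order $\mu\le1/2$.

For the range-relaxed iterated Tikhonov Kaczmarz method with an added Haugazeau projection, and isotropic noise, we prove an error bound in which a quantile of the slack replaces the noise level. In a periodic deblurring problem with exactly known noise levels and $\tau$ close to one, this gives the best order attainable from exact data, although the noise does not tend to zero. For the unmodified method, with multipliers capped at a small multiple of $1/N$, $\tau$ close to one, $\mu<1/2$, and noise that is uniform or similar to uniform in the discrepancy ball, we prove a bound in which the usual variance factor is squared.

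Under polynomial assumptions on eigenvalues and leverage, and for a scale of bounded noise laws that includes the uniform one, the rates match lower bounds for all estimators with no logarithmic loss. They improve by a power of $N$ on every affine estimator and on the iterated Tikhonov method with any multipliers.

**Keywords:** ill-posed problems, systems of linear equations, iterated Tikhonov method, Kaczmarz method, noise levels, minimax rates

## 1. Introduction

This article concerns the accuracy of Kaczmarz type regularization when there are many equations and the noise has a fixed size. Our starting point is the *range-relaxed iterated Tikhonov Kaczmarz* (rriTK) method of Filippozzi, Rabelo, Boiger and Leitão [10].

An element $x^\star$ of a real Hilbert space $X$ is to be recovered from the data
$$
y_i^\delta=A_ix^\star+\xi_i,\qquad |\xi_i|\le\delta_i,\qquad i=0,\dots,N-1. \tag{1}
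$$
Here $A_i:X\to\mathbb R^m$ are bounded linear operators, $|\cdot|$ is the Euclidean norm, and the noise levels $\delta_i$ are known. We think of (1) as a sampled ill-posed equation. The block size $m$ is fixed, and as $N$ grows the operator
$$
B=\frac1N\sum_{i=0}^{N-1}A_i^*A_i
$$
acquires smaller and smaller positive eigenvalues.

### 1.1. Iterated Tikhonov and Kaczmarz type methods

The iterated Tikhonov (iT) method treats (1) as one equation with one noise level. A range-relaxed choice of its multipliers was proposed in [5]. Kaczmarz type methods visit the equations cyclically and use each $\delta_i$ separately. Examples are the Landweber–Kaczmarz method [13], the stationary iT Kaczmarz method [7] and the rriTK method [10]. Their regularizing properties have been established for fixed $N$ and $\delta_i\to0$; see [17] for rates. In that theory, splitting the system is a way to save work and brings no gain in accuracy.

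With random noise of fixed size, linear regularization with parameter $\alpha$ has a mean squared error of the form
$$
\alpha^{2\mu}+\frac1\alpha\,\frac{D(\alpha)}N, \tag{2}
$$
where $D(\alpha)$ is an effective dimension. This is optimal for Gaussian noise [3, 4]. See [15] for stochastic gradient descent stopped by a discrepancy principle.

### 1.2. Kaczmarz type methods with sharp noise levels

The rriTK method stops when all residuals satisfy $|A_ix-y_i^\delta|\le\tau\delta_i$. We show that these $N$ separate tests can be much more informative than (2) suggests. The relevant quantity is the **slack**
$$
s_i=\tau\delta_i-|\xi_i| .
$$
Let $\mu$ be the order of the source condition, and suppose that $D(\alpha)\le Q\alpha^{-\nu}$; precise definitions are in section 2.1. For $\gamma\ge0$ put
$$
\alpha(\gamma)=N^{-1/(\nu+\gamma(\mu+1/2))}. \tag{3}
$$
Optimizing (2) gives $\alpha(2)^{2\mu}$. Our results are the following.

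1. **General slack** (theorem 3.2). Let the noise be independent and isotropic, and let $\mu\le1/2$. If each step of the rriTK method is followed by a projection onto two half-spaces, the classical error bound holds with $\delta$ replaced by a quantile of the slack, at a probability level of order $\alpha^{-\nu}/N$. The size of the noise enters in no other way. If $\delta_i-|\xi_i|\le t$ has probability of order $t^\gamma$ and $\tau$ is close to one, the mean squared error is $O(\alpha(\gamma)^{2\mu})$. Exact noise levels correspond to $\gamma=0$. For them we obtain, in deblurring, the optimal order for *exact data* (section 5.2).

2. **The unmodified method** (theorem 4.5). Let the noise be uniform in the ball of radius $\delta_i$, or have a density of a similar kind, and let $\mu<1/2$. With $\tau\le1+1/N$ and a multiplier cap equal to a small constant divided by $N$, the algorithm of [10] satisfies (2) with $D(\alpha)/N$ replaced by its *square*. This gives the rate $\alpha(1)^{2\mu}$.

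3. **Optimality** (theorem 5.1). If the eigenvalues of $B$ decay like $j^{-1/\nu}$, then for each $0<\gamma<2$ there is an explicit noise law, the uniform one for $\gamma=1$, under which no estimator improves on $\alpha(\gamma)^{2\mu}$. Affine estimators and the iT method cannot improve on $\alpha(2)^{2\mu}$.

The system is deterministic throughout, the order of the equations is cyclic, and the multipliers are arbitrary within the admissible range.

In a fixed finite dimension it is well known that uniform noise permits a mean squared error of order $N^{-2}$. Rangan and Goyal [23] approach this rate with a recursion that projects onto discrepancy slabs. Bounds for all points consistent with the data are given in [22, 24] for random measurement vectors, and the half-space inequality (9) below is the starting point of [24]. Exponents of the form (3) occur in direct nonparametric regression with one-sided errors [16]. For $m=1$ and exact levels, the discrepancy constraints resemble the convex relaxation of phase retrieval in [1, 11]. We know of no earlier bounds of this kind for Kaczmarz methods applied to ill-posed systems. The tools we borrow are credited where they are used.

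### 1.3. Outline of the manuscript

Section 2 contains the assumptions, the two algorithms and their basic properties. Section 3 treats the modified method and section 4 the original one. In section 5 we prove the lower bounds and apply the results to image deblurring. Section 6 lists conclusions and limitations.

## 2. Two range-relaxed iterated Tikhonov Kaczmarz methods

### 2.1. Main assumptions

We write $\|h\|_B^2=\langle Bh,h\rangle$ and
$$
D(\alpha)=\max\Big\{1,\ \max_i\|A_i(B+\alpha)^{-1/2}\|^2\Big\}.
$$
The symbol $\preceq$ denotes the order of self-adjoint operators. The initial guess $x_0$ is deterministic. Assumption (A1) is always in force, and the others are invoked when needed.

**(A1)** The relations (1) hold, $\delta_i>0$, and $\|A_i\|\le1$.

**(A2)** $x^\star-x_0=(B+\alpha)^\mu w$ with $\|w\|\le\rho$, for given $0<\alpha\le1$ and $0<\mu\le1/2$.

**(A3)** $D(\beta)\le Q\beta^{-\nu}$ for all $0<\beta\le1$, where $0<\nu\le1$.

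The classical source condition $x^\star-x_0=B^\mu w$, $\|w\|\le\rho$, implies (A2) for every $\alpha$. Moreover, (A2) remains true when $\alpha$ is increased. Assumption (A3) always holds with $\nu=Q=1$. Smaller values of $\nu$ express that the problem is smoothing and that no single equation has exceptional leverage.

We use two noise models.

**(N1)** The pairs $(\xi_i,\delta_i)$ are independent, and $\xi_i=|\xi_i|\theta_i$, where $\theta_i$ is uniform on the unit sphere and independent of $(|\xi_i|,\delta_i)$.

**(N2)** The levels $\delta_i\in[1/K,K]$ are deterministic and the $\xi_i$ are independent. The vector $\xi_i/\delta_i$ has a density $f$ with respect to the uniform distribution on the unit ball, and
$$
1/K\le f\le K,\qquad |f(z)-f_*|\le K(1-|z|)\quad\text{for some constant } f_*.
$$

Model (N1) requires no moments. It includes white Gaussian noise with $\delta_i=|\xi_i|$. Model (N2) includes uniform noise, hence dithered quantization for $m=1$, and truncated Gaussian noise. It does not require mean zero.

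### 2.2. Description of the methods

Throughout, $i=k\bmod N$ and $r_k=A_ix_k-y_i^\delta$. Given a multiplier $\lambda_k\ge0$, put
$$
h_k=-\lambda_k(I+\lambda_kA_i^*A_i)^{-1}A_i^*r_k,\qquad r_k^+=r_k+A_ih_k .
$$
Then $h_k=-\lambda_kA_i^*r_k^+$.

**Algorithm 1 (rriTK [10]).** Fix $\tau>1$, $0<\bar p<\bar{\bar p}<1$ and $\lambda_{\max}\in(0,\infty]$. For $k=0,1,\dots$:

[1] If $|r_k|\le\tau\delta_i$, set $\lambda_k=0$. Otherwise choose any $\lambda_k$ with
$$
\bar p\,(|r_k|-\delta_i)\le|r_k^+|-\delta_i\le\bar{\bar p}\,(|r_k|-\delta_i), \tag{4}
$$
and replace it by $\lambda_{\max}$ if it exceeds $\lambda_{\max}$.

[2] Set $x_{k+1}=x_k+h_k$.

The stopping index $k_*$ is the first index of the first cycle in which all $\lambda_k$ vanish.

**Algorithm 2 (anchored rriTK).** Proceed in the same way, but in [2] let $x_{k+1}$ be the projection of $x_0$ onto $W_k\cap H_k$, where
$$
W_k=\{x:\langle x-x_k,x_0-x_k\rangle\le0\},\qquad H_k=\{x:\langle x-x_k-h_k,h_k\rangle\ge0\}.
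$$

This is Haugazeau's device [14, 2]. The projection has a closed form involving three inner products. If $h_k=0$, it returns $x_k$.

The multipliers may depend on the data in any measurable way. We write $e_k=x_k-x^\star$, and we let both iterations continue, without moving, for $k\ge k_*$.

### 2.3. Preliminary results

The following lemma is essentially contained in [10] and [2].

**Lemma 2.1.** *Both algorithms are well defined.*

*(a) Both stop, and $|A_ix_{k_*}-y_i^\delta|\le\tau\delta_i$ for all $i$.*

*(b) In algorithm 1, $\|e_k\|$ is nonincreasing.*

*(c) In algorithm 2, $\|e_k\|^2\le\langle e_k,e_0\rangle$ for all $k$.*

**Proof.** As a function of the multiplier, $|r_k^+|$ is continuous and nonincreasing, and its limit is at most $\delta_i$. Hence (4) can be satisfied, and its left inequality survives the cap. If $\lambda_k>0$, then
$$
-\langle e_k+h_k,h_k\rangle=\lambda_k\langle r_k^++\xi_i,r_k^+\rangle\ge\lambda_k\bar p(\tau-1)\delta_i^2. \tag{5}
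$$
Thus $x^\star\in H_k$ and $\|e_k+h_k\|^2\le\|e_k\|^2-\|h_k\|^2$, which proves (b).

In algorithm 2, $x^\star\in W_k\cap H_k$ implies $x^\star\in W_{k+1}$ by the characterization of projections. Since $W_0=X$, we have $x^\star\in W_k$ for all $k$, which is (c). In particular $\|e_k\|\le\|e_0\|$ and $\|x_k-x_0\|\le\|e_0\|$. Also $x_{k+1}\in W_k\cap H_k$ gives
$$
\|x_{k+1}-x_0\|^2\ge\|x_k-x_0\|^2+\|h_k\|^2.
$$

So $\sum\|h_k\|^2\le\|e_0\|^2$ in both algorithms. The nonzero steps are bounded away from zero. Indeed, (4) gives $\|h_k\|\ge(1-\bar{\bar p})(\tau-1)\delta_i$ for an uncapped step, and (5) gives $\|e_0\|\|h_k\|\ge\lambda_{\max}\bar p(\tau-1)\delta_i^2$ for a capped one. This proves (a). ∎

## 3. Convergence rates for the anchored method

We shall write $e_0$, up to a small remainder, as a nonnegative combination of the normals of the constraints with small slack. The construction is a version of Gross's golfing scheme [12] that runs from fine to coarse scales. It needs disjoint groups of equations, each representing $B$ at one scale.

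To find these groups we use the following theorem of Kyng, Luh and Song [18], which refines [19]. *For any vectors $u_1,\dots,u_n$ in a Euclidean space there are signs $\epsilon_i$ such that*
$$
\Big\|\sum\epsilon_iu_iu_i^*\Big\|\le4\,\Big\|\sum\|u_i\|^2u_iu_i^*\Big\|^{1/2}. \tag{6}
$$
Repeated halving by such theorems is familiar in sampling theory [20, 9].

Put $\alpha_j=4^{j/\nu}\alpha$ and $N_j=2^{-j-1}N$, and let $J$ be the first index with $\alpha_J>1$.

**Lemma 3.1.** *Assume (A3), and let $0<\alpha\le1$ satisfy $Q\alpha^{-\nu}\le N/(35m^2)^2$. There are disjoint index sets $S_0,\dots,S_{J-1}$ such that the operators $B_j=N_j^{-1}\sum_{i\in S_j}A_i^*A_i$ satisfy*
$$
B_j+\alpha_j\succeq\tfrac12(B+\alpha_j). \tag{7}
$$

**Proof.** We work in the finite-dimensional range of $B$. Put $\varepsilon_j=2^jD(\alpha_j)/N$. For $j<J$ we have $\varepsilon_j\le2^{-j}Q\alpha^{-\nu}/N$, so $5m^2\sum_{j<J}\sqrt{\varepsilon_j}\le1/2$.

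Let $I_0$ contain all indices. Suppose that $I_j$ has been chosen so that $B^{(j)}=2^jN^{-1}\sum_{I_j}A_i^*A_i$ satisfies
$$
\pm(B^{(j)}-B)\preceq5m^2\sum_{l<j}\sqrt{\varepsilon_l}\,(B+\alpha_j).
$$
For $i\in I_j$ set $C_i=(2^j/N)^{1/2}A_i(B+\alpha_j)^{-1/2}$. Then $\|C_i\|^2\le\varepsilon_j$ and $\sum C_i^*C_i\preceq\frac32I$.

Let $u_i\in X^m$ be the list of the $m$ rows of $C_i$. We have $\|u_i\|^2\le m\varepsilon_j$ and, by the Cauchy–Schwarz inequality, $\sum u_iu_i^*\preceq\frac32mI$. By (6) there are signs with $\|\sum\epsilon_iu_iu_i^*\|\le5m\sqrt{\varepsilon_j}$. Adding the $m$ diagonal blocks gives
$$
\Big\|\sum\epsilon_iC_i^*C_i\Big\|\le5m^2\sqrt{\varepsilon_j}.
$$
Let $S_j$ and $I_{j+1}$ be the two sign classes. Both $B_j$ and $B^{(j+1)}$ differ from $B^{(j)}$ by at most $5m^2\sqrt{\varepsilon_j}(B+\alpha_j)$. This proves (7) and continues the induction. ∎

**Theorem 3.2 (Error bound in terms of the slack).** *There is $c_0>0$, depending only on $m$ and $\nu$, with the following property. Assume (A2), (A3) and (N1). Let $t\ge0$ and $0<q\le1$ satisfy*
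$$
\mathbb P(s_i\le t)\ge q\ \text{ for all } i,\qquad Q\alpha^{-\nu}\le c_0\,qN .
$$
*Then algorithm 2, with any $\bar p$, $\bar{\bar p}$, $\lambda_{\max}$ and any admissible multipliers, satisfies*
$$
\mathbb E\|x_{k_*}-x^\star\|^2\le8\rho^2\alpha^{2\mu}+8\sqrt m\,\rho\,t\,\alpha^{\mu-1/2}. \tag{8}
$$

**Proof.** Take $c_0=\min\{(35m^2)^{-2},(32m4^{1/\nu})^{-1}\}$. Write $e=e_{k_*}$ and $a_i=-A_i^*\theta_i$. Lemma 2.1(a) gives $\langle\xi_i-A_ie,\theta_i\rangle\le\tau\delta_i$, that is,
$$
\langle a_i,e\rangle\le s_i\quad\text{for all } i. \tag{9}
$$

*Step 1. A representation of $e_0$.* Let $q_i=\mathbb P(s_i\le t)$ and $u_0=e_0$. For $j=0,\dots,J-1$ define
$$
z_j=(B_j+\alpha_j)^{-1}u_j,\qquad c_i=\frac{2m}{N_jq_i}\,\mathbf 1_{\{s_i\le t\}}\langle a_i,z_j\rangle_+\quad(i\in S_j),
$$
$$
u_{j+1}=B_jz_j-\sum_{i\in S_j}c_ia_i .
$$
Set $c_i=0$ for all other indices. Since $u_j=\alpha_jz_j+B_jz_j$, we have
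$$
e_0=\sum_{j<J}\alpha_jz_j+u_J+\sum_ic_ia_i,\qquad c_i\ge0 .
$$
Put $\Delta=\sum_{j<J}\alpha_j\|z_j\|+\|u_J\|$. Lemma 2.1(c) and (9) give $\|e\|^2\le\Delta\|e\|+\sum c_is_i$. Therefore
$$
\|e\|^2\le\Delta^2+2\sum_ic_is_i. \tag{10}
$$

*Step 2. Decay of the remainders.* Put $K_j=\alpha_j\langle(B+\alpha_j)^{-1}u_j,u_j\rangle$. By (7), and because $\|B\|\le1<\alpha_J$,
$$
\alpha_j^2\|z_j\|^2+\alpha_j\langle B_jz_j,z_j\rangle\le2K_j\quad(j<J),\qquad\|u_J\|^2\le2K_J. \tag{11}
$$
Let $\mathbb E_j$ denote expectation conditional on the data with indices in $S_0\cup\dots\cup S_{j-1}$. These data determine $z_j$. For $y\in\mathbb R^m$, isotropy gives
$$
\mathbb E\big[\langle\theta_i,y\rangle_+\theta_i\big]=\frac y{2m},\qquad \mathbb E\langle\theta_i,y\rangle_+^2=\frac{|y|^2}{2m},\qquad \mathbb E\langle\theta_i,y\rangle_+\le\frac{|y|}{2\sqrt m}.
$$
Hence, for $i\in S_j$,
$$
\mathbb E_j[c_ia_i]=\frac{A_i^*A_iz_j}{N_j},\qquad \mathbb E_jc_i^2\le\frac{2m|A_iz_j|^2}{N_j^2q},\qquad \mathbb E_j[c_is_i]\le\frac{t\sqrt m\,|A_iz_j|}{N_j}.
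$$
So $u_{j+1}$ is conditionally a sum of independent centered vectors. Using (11) and (A3), we get
$$
\mathbb E_jK_{j+1}\le\alpha_{j+1}D(\alpha_j)\frac{2m}{N_jq}\langle B_jz_j,z_j\rangle\le\frac{8m4^{1/\nu}Q\alpha^{-\nu}}{qN}K_j\le\frac{K_j}4 .
$$

*Step 3. Conclusion.* We have $\mathbb EK_j\le4^{-j}K_0$. Minkowski's inequality and (11) give $\mathbb E\Delta^2\le8K_0$. Since $|S_j|\le2^{j+1}N_j$ and $\alpha_j\ge4^j\alpha$,
$$
\mathbb E\sum_{i\in S_j}c_is_i\le t\,\mathbb E\big(m2^{j+2}K_j/\alpha_j\big)^{1/2}\le2t\,(mK_0/\alpha)^{1/2}\,8^{-j/2}.
$$
Finally $K_0\le\rho^2\alpha^{2\mu}$ by (A2). Inserting these estimates in (10) proves (8). ∎

If $\delta_i\le\delta$, one may take $q=1$ and $t=\tau\delta$, and (8) becomes the classical bound. Smaller quantiles give the following rates.

**Corollary 3.3.** *Let $\gamma\ge0$. Assume (A2) with $\alpha=\alpha(\gamma)$, (A3), (N1), and*
$$
\mathbb P\big(\delta_i-|\xi_i|\le t,\ \delta_i\le K\big)\ge t^\gamma/K\qquad\text{for all } i \text{ and } 0<t\le1. \tag{12}
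$$
*If $1<\tau\le1+\alpha(\gamma)^{\mu+1/2}$, then algorithm 2 satisfies*
$$
\mathbb E\|x_{k_*}-x^\star\|^2\le C\alpha(\gamma)^{2\mu},
$$
*where $C$ depends only on $m,\nu,Q,K,\rho$.*

**Proof.** Put $t_0=\alpha(\gamma)^{\mu+1/2}$. Then $\mathbb P(s_i\le(1+K)t_0)\ge q:=t_0^\gamma/K$, and $qN=\alpha(\gamma)^{-\nu}/K$. Apply theorem 3.2 with $\alpha=M\alpha(\gamma)$, where $M^\nu=KQ/c_0$. If $M\alpha(\gamma)>1$, use $\|e_{k_*}\|\le\|e_0\|\le2\rho$ instead. ∎

Apart from the requirement that $\tau$ be close enough to one, the algorithm uses none of $\mu,\nu,\gamma,\rho$.

## 4. Convergence rates for the unmodified method

Lemma 2.1(c) is not available for algorithm 1. Instead we compare its iterates with a deterministic mean iteration. The comparison is needed only up to a suitable time, because the error cannot increase afterwards.

In this section (A2) holds with $\mu<1/2$, (N2) holds, and $1<\tau\le2$. We put
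$$
\lambda=\lambda_{\max},\qquad \eta=N\lambda\le1,\qquad \sigma=\tau-1+\lambda .
$$
The constants $c,C,\eta_0>0$ depend only on $m,\mu,\rho,K,\bar{\bar p}$.

### 4.1. The mean iteration

Consider the random convex functions
$$
\ell_i(z)=\tfrac12\big(|z-\xi_i|^2-\delta_i^2\big)_+,\qquad \bar\ell_i=\mathbb E\ell_i .
$$
With $r=z-\xi_i$, the subdifferential $\partial\ell_i(z)$ is $\{0\}$, $[0,1]r$ or $\{r\}$, according as $|r|$ is smaller than, equal to or larger than $\delta_i$. At any fixed point, $\ell_i$ is almost surely differentiable, and $\mathbb E\nabla\ell_i=\nabla\bar\ell_i$.

**Lemma 4.1.** *For every $k$ we have $e_{k+1}=e_k-\lambda A_i^*g_k$, where $g_k\in\partial\ell_i(z_k)$ for some $z_k$ with $|z_k-A_ie_k|\le C\sigma$.*

**Proof.** Take $g_k=(\lambda_k/\lambda)r_k^+$. The residuals are bounded by lemma 2.1(b), so $\|h_k\|\le C\lambda$. If $|r_k|\le\delta_i$, take $z_k=A_ie_k$. If $\lambda_k=\lambda$, then $|r_k^+|>\delta_i$ and we take $z_k=A_ie_{k+1}$.

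In the remaining cases $\delta_i<|r_k^+|\le\delta_i+C\sigma$. This is clear for a skipped step. For an uncapped step it follows from (4), which gives $(1-\bar{\bar p})(|r_k|-\delta_i)\le\|h_k\|$. Take
$$
z_k=\xi_i+\max\{\lambda_k/\lambda,\ \delta_i/|r_k^+|\}\,r_k^+ .
$$
Then $g_k\in\partial\ell_i(z_k)$ and $|z_k-A_ie_{k+1}|\le|r_k^+|-\delta_i$. ∎

The next lemma explains the gain in accuracy. Skipping leaves the mean step linear to first order, but it makes the variance vanish with the residual error.

**Lemma 4.2.** *Let $\kappa=f_*/2$.*

*(a) For $|z|\le\rho$,*
$$
|\nabla\bar\ell_i(z)-\kappa z|\le C|z|^2,\qquad \langle\nabla\bar\ell_i(z),z\rangle\ge c|z|^2,\qquad \mathbb E|\nabla\ell_i(z)|^2\le C|z| .
$$

*(b) For fixed $y$, the function $\phi(z)=\ell_i(y+z)-\ell_i(y)-\langle\nabla\ell_i(y),z\rangle$ is convex and nonnegative, and*
$$
c|z|^2\le\mathbb E\phi(z)\le C|z|^2,\qquad\big|\phi(z)-\tfrac12|z|^2\big|\le2K|z|. \tag{13}
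$$

**Proof.** First let the noise be uniform, and put $\omega(|z|)=\mathbb P(|z-\xi_i|>\delta_i)$. The function $\omega$ is nondecreasing and Lipschitz. It vanishes at $0$ and equals $1$ beyond $2\delta_i$. The lens $\{\xi:|\xi|\le\delta_i,\ |z-\xi|\le\delta_i\}$ is symmetric about $z/2$. Therefore
$$
\nabla\bar\ell_i(z)=z-\mathbb E\big[(z-\xi_i)\mathbf 1_{\{|z-\xi_i|\le\delta_i\}}\big]=\tfrac12\big(1+\omega(|z|)\big)z. \tag{14}
$$
So $\bar\ell_i-|\cdot|^2/4$ is convex and $\nabla\bar\ell_i$ is Lipschitz. This proves the first part of (13) for uniform noise. It extends to (N2) because $\phi\ge0$ and $1/K\le f\le K$. The second part holds because $\frac12|z-\xi_i|^2-\ell_i(z)$ is $\delta_i$-Lipschitz in $z$.

The gradient $\nabla\ell_i(z)$ is bounded for $|z|\le\rho$, and it vanishes outside an event of probability at most $C|z|$. On that event $\delta_i-|\xi_i|<|z|$, so $|f(\xi_i/\delta_i)-f_*|\le C|z|$. Together with (14), this proves the first and third assertions of (a). The second follows from $\langle\nabla\bar\ell_i(z),z\rangle\ge\bar\ell_i(z)$ and (13) with $y=0$. ∎

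Define the deterministic sequence
$$
v_0=-B^\mu w,\qquad v_{k+1}=v_k-\lambda A_i^*\nabla\bar\ell_i(A_iv_k),
$$
and put
$$
V_n=v_{nN},\qquad F_n^2=\frac1N\sum_{i}|A_iv_{nN+i}|^2 .
$$

**Proposition 4.3.** *If $\eta\le\eta_0$, then $\|v_k\|\le\rho$ for all $k$, and*
$$
\|V_n\|\le C(1+\eta n)^{-\mu},\qquad \eta\sum_{l<n}F_l\le C(1+\eta n)^{1/2-\mu}.
$$

**Proof.** For small $\eta$, lemma 4.2(a) gives $\|v_{k+1}\|^2\le\|v_k\|^2-c\lambda|A_iv_k|^2$. Within cycle $n$ we have $\|v_k-V_n\|\le C\eta F_n$. Hence
$$
\|V_{n+1}\|^2\le\|V_n\|^2-c\eta F_n^2,\qquad\|V_n\|_B\le CF_n. \tag{15}
$$
Let $\mathcal A=N^{-1/2}(A_0,\dots,A_{N-1})$, so that $\mathcal A^*\mathcal A=B$. By the same lemma,
$$
V_{n+1}=V_n-\eta\mathcal A^*G_n,\qquad\|G_n\|\le CF_n,\qquad\|G_n-\kappa\mathcal AV_n\|\le C(\|V_n\|+\eta)F_n, \tag{16}
$$
where $G_n=N^{-1/2}(\nabla\bar\ell_i(A_iv_{nN+i}))_i$.

*Step 1. For each $\vartheta>0$ we have $\|V_n\|\le\vartheta$ once $\eta n\ge C(\vartheta)$.* We adapt an argument of DeVore and Temlyakov [8]. Consider the indices $n$ with $\|V_n\|>\vartheta$, which form an initial segment. Interpolation and Young's inequality give
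$$
\langle V_0,V_n\rangle\le\rho\|V_n\|_B^{2\mu}\|V_n\|^{1-2\mu}\le\vartheta^2/2+b_0F_n
$$
with $b_0=b_0(\vartheta)>0$. Put $b_n=b_0+\eta\sum_{l<n}F_l$. The identity
$$
\|V_n\|^2=\langle V_0,V_n\rangle-\eta\sum_{l<n}\langle G_l,\mathcal AV_n\rangle
$$
yields $\|V_n\|^2\le Cb_nF_n$. By (15),
$$
\|V_{n+1}\|^2\le\|V_n\|^2(1-c\eta F_n/b_n)\le\|V_n\|^2(b_n/b_{n+1})^c.
$$
On the segment, therefore, $b_n\le b_0(\rho/\vartheta)^{2/c}$, and $F_n$ is bounded below by a positive constant depending on $\vartheta$. Now (15) bounds $\eta n$.

*Step 2. The rate.* Assume $\kappa\eta\le1$. Put $T=I-\kappa\eta B$ and $R_n=G_n-\kappa\mathcal AV_n$, so that $V_{n+1}=TV_n-\eta\mathcal A^*R_n$. Let $n_{-1}=0$, $n_j=2^j\lceil1/\eta\rceil$ for $j\ge0$, and $a_j=\|V_{n_j}\|$. For sums over the block $n_j\le n<n_{j+1}$, (15) and (16) give
$$
\eta\sum F_n^2\le Ca_j^2,\qquad\eta\sum\|R_n\|^2\le C(a_j+\eta)^2a_j^2. \tag{17}
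$$
For $l>j$, the same block satisfies
$$
\Big\|\eta\sum BT^{2(n_l-1-n)}\Big\|\le C2^{j-l}.
$$
If $j=l-1$, this follows by summing a geometric series. Otherwise every exponent is at least $n_l$, and $\|BT^{n_l}\|\le(\kappa\eta n_l)^{-1}$. Variation of constants and the Cauchy–Schwarz inequality now give
$$
a_l\le C2^{-\mu l}+C_1\sum_{j=-1}^{l-1}2^{-(l-j)/2}(a_j+\eta)a_j .
$$
Choose $\vartheta$ with $2C_1\vartheta\sum_{s\ge1}2^{-s(1/2-\mu)}\le1/2$, and require $\eta_0\le\vartheta$. By step 1, $a_j\le\vartheta$ for $j\ge C$. Hence
$$
2^{\mu l}a_l\le C+\tfrac12\max_{j<l}2^{\mu j}a_j,
$$
and so $a_l\le C2^{-\mu l}$. Both assertions follow from monotonicity and (17). ∎

### 4.2. A uniform curvature estimate

Each $\ell_i$ is flat on a ball. The next result shows that their sum nevertheless has curvature at all scales above $D(\alpha)/N$. The proof applies Gaussian smoothing, as in [21], separately to each dyadic size of the residuals.

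**Proposition 4.4.** *Let $\phi_0,\dots,\phi_{N-1}$ be independent random nonnegative convex functions on $\mathbb R^m$ satisfying (13). Put $\Phi_i(t)=\max_{|z|\le t}\phi_i(z)$ and $D=D(\alpha)$. There is a random variable $R\ge0$ with $\mathbb ER^2\le C(D/N)^2$ such that, for all $t\ge0$ and $h\in X$,*
$$
\frac1N\sum_i\Phi_i(t)\le C(t^2+R^2),\qquad \frac1N\sum_i\phi_i(A_ih)\ge c\big(\|h\|_B^2-\alpha\|h\|^2-R^2\big). \tag{18}
$$

**Proof.** It suffices to consider $h$ in the range of $B$. Call $r>0$ *good* if

(i) $N^{-1}\sum\Phi_i(t)\le Ct^2$ for all $t\ge r$, and

(ii) $N^{-1}\sum\phi_i(A_ih)\ge c\|h\|_B^2$ whenever $r\le\|h\|_B\le2r$ and $\alpha\|h\|^2\le\|h\|_B^2$.

We show that $r$ fails to be good with probability at most $Ce^{-cNr/D}$. Then one may take for $R$ twice the supremum of the numbers $2^j$, $j\in\mathbb Z$, that are not good (zero if there are none). After enlarging $C$, we may assume $r\ge C'D/N$ with $C'$ as large as needed.

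*Step 1. Property (i).* The ball of radius $t$ lies in the convex hull of $2m$ points of norm $\sqrt m\,t$. Thus $\mathbb E\Phi_i(t)\le Ct^2$. Also $\Phi_i(t)\le C(t+t^2)$, which settles $t\ge1$. For $t\le1$, the exponential Markov inequality gives
$$
\mathbb P\Big(\frac1N\sum\Phi_i(t)>Ct^2\Big)\le e^{-cNt}.
$$
A union bound over $t=2^lr$ and monotonicity prove (i) with the required probability.

*Step 2. One dyadic level.* For $|z|\ge8K$, (13) gives $\phi_i(z)\ge|z|^2/4$. For $t\le8K$ define
$$
\psi_i(z)=\mathbf 1_{\{t/2\le|z|\le3t\}}\min_{|z'-z|\le\beta t}\phi_i(z').
$$
Then $0\le\psi_i\le W:=Ct$. On the ball of radius $4t$, $\phi_i$ has Lipschitz constant at most $\Phi_i(5t)/t$. We can therefore fix $0<\beta\le1/4$ so that $\bar\psi_i(z):=\mathbb E\psi_i(z)\ge ct^2$ for $t/2\le|z|\le3t$.

Let $t=t_l=2^{l-1}r$ with $l\ge0$, and let $\Lambda$ be a large constant. Take an independent centered Gaussian vector $Z$ in the range of $B$, with covariance
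$$
\frac{\beta^2t^2}{\Lambda(l+1)D}\,(B+\alpha)^{-1}.
$$
By the definition of $D$,
$$
\mathbb P(|A_iZ|>\beta t)\le\pi_l:=2^{m/2}e^{-\Lambda(l+1)/4}\le\tfrac12 .
$$
For $h$ as in (ii), the relative entropy of $h+Z$ with respect to $Z$ is at most $C\Lambda D(l+1)4^{-l}$.

Put $\Psi(u)=W^{-1}\sum_i(\frac12\bar\psi_i-\psi_i)(A_iu)$. Since $e^{-s}\le1-s/2$ on $[0,1]$, independence gives $\mathbb Ee^{\Psi(u)}\le1$ for every $u$. So, for $x>0$, we have $\mathbb E_Ze^{\Psi(Z)}\le e^{x+l}$ with probability at least $1-e^{-x-l}$. On this event the variational inequality for relative entropy gives, simultaneously for all $h$ in (ii),
$$
\mathbb E_Z\Psi(h+Z)\le C\Lambda D(l+1)4^{-l}+x+l. \tag{19}
$$
If $t\le|A_ih|<2t$, then $\mathbb E_Z\bar\psi_i(A_i(h+Z))\ge c|A_ih|^2$. For every $i$,
$$
\mathbb E_Z\psi_i(A_i(h+Z))\le\phi_i(A_ih)\,\mathbf 1_{\{t/4\le|A_ih|\le4t\}}+\pi_l\Phi_i(3t).
$$
Thus (i) and (19) imply
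$$
c\!\!\sum_{t\le|A_ih|<2t}\!\!|A_ih|^2\le\!\!\sum_{t/4\le|A_ih|\le4t}\!\!\phi_i(A_ih)+CN\pi_lt^2+Ct\big(\Lambda D(l+1)4^{-l}+x+l\big). \tag{20}
$$

*Step 3. Summation.* For $h$ as in (ii) we have $|A_ih|\le3r\sqrt D$. Sum (20) over all $l$ with $t_l\le\min\{8K,3r\sqrt D\}$. Each $\phi_i(A_ih)$ occurs at most five times, and $\sum t_l(x+l)\le CrD(x+1)$. Include the indices with $|A_ih|\ge8K$ by means of the deterministic bound. The indices with $|A_ih|<r/2$ contribute at most $r^2/4$ to $\|h\|_B^2$. Hence, outside a further event of probability $2e^{-x}$,
$$
c\big(\|h\|_B^2-r^2/4\big)\le\frac6N\sum_i\phi_i(A_ih)+Cr^2\sum_l4^l\pi_l+\frac{CrD}N(\Lambda+x).
$$
Choose first $\Lambda$ large, then $x=c'Nr/D$ with $c'$ small, and finally $C'$ large. The last two terms are then at most $cr^2/4$, and (ii) follows. ∎

### 4.3. Stability and error bound

**Theorem 4.5 (Error bound for the rriTK method).** *Assume (A2) with $\mu<1/2$, and (N2). There are $\eta_0,C>0$, depending only on $m,\mu,\rho,K,\bar{\bar p}$, with the following property. If $\lambda_{\max}\le\eta_0/N$ and $1<\tau\le2$, then algorithm 1, with any admissible multipliers, satisfies*
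$$
\mathbb E\|x_{k_*}-x^\star\|^2\le C\Big[\alpha^{2\mu}+\frac1\alpha\Big(\tau-1+\frac{D(\alpha)}N\Big)^2\Big]. \tag{21}
$$
*In particular, if (A3) holds, $\alpha=\alpha(1)$ and $\tau\le1+1/N$, the mean squared error is*
$$
O\big(N^{-4\mu/(2\mu+1+2\nu)}\big).
$$

**Proof.** Put $d_k=e_k-v_k$ and $D=D(\alpha)$. Since $0\le(s+\alpha)^\mu-s^\mu\le\alpha^\mu$, we have $\|d_0\|\le\rho\alpha^\mu$.

Fix a cycle $n$, and write $k=nN+i$, $d=d_{nN}$ and $d^+=d_{(n+1)N}$. Let $\phi_i$ be the function of lemma 4.2(b) with $y=A_iv_k$. These functions are independent because $v_k$ is deterministic. Let $R$ be the corresponding variable from proposition 4.4. Set
$$
u_i=g_k-\nabla\ell_i(A_iv_k),\qquad \zeta_i=A_i^*\big(\nabla\ell_i-\nabla\bar\ell_i\big)(A_iv_k),
$$
$$
U=\frac1N\sum_i|u_i|,\qquad \zeta=\frac1N\sum_i\zeta_i,\qquad M=\max_l\Big\|\frac1N\sum_{i\le l}\zeta_i\Big\|.
$$
Then $d_{k+1}=d_k-\lambda(A_i^*u_i+\zeta_i)$, so $\|d_k-d\|\le\eta(U+M)$.

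*Step 1. A pathwise inequality.* Let $\vartheta\le1$ be a small constant, assume $\eta\le\vartheta/2$, and put $t=\vartheta U+M+C\sigma$. By lemma 4.1, $u_i\in\partial\phi_i(z_i')$, where $z_i'=z_k-A_iv_k$ satisfies $|z_i'-A_id|\le t$. Test the subgradient inequality at a point of norm $2t$ in the direction of $u_i$. This gives
$$
\langle u_i,z_i'\rangle\ge\phi_i(z_i')+2t|u_i|-\Phi_i(2t).
$$
By convexity, $\phi_i(z_i')\ge2\phi_i(A_id/2)-\Phi_i(t)$. Hence
$$
\langle u_i,A_id\rangle\ge2\phi_i(A_id/2)+t|u_i|-2\Phi_i(2t).
$$
Average over $i$, apply (18), and fix $\vartheta$ so small that the resulting term $C\vartheta^2U^2$ is at most $\vartheta U^2/2$. We obtain
$$
\frac1N\sum_i\langle u_i,A_id\rangle\ge c\big(\|d\|_B^2-\alpha\|d\|^2\big)+\frac\vartheta2U^2-C(M^2+\sigma^2+R^2). \tag{22}
$$
On the other hand,
$$
\|d^+\|^2\le\|d\|^2-\frac{2\eta}N\sum_i\langle u_i,A_id\rangle-2\eta\langle\zeta,d\rangle+2\eta^2(U^2+M^2),
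$$
$$
|\langle\zeta,d\rangle|\le c\big(\|d\|_B^2+\alpha\|d\|^2\big)+C\|(B+\alpha)^{-1/2}\zeta\|^2,
$$
with the same $c$ as in (22). The terms containing $U^2$ and $\|d\|_B^2$ are absorbed, and we are left with
$$
\|d^+\|^2\le(1+C\eta\alpha)\|d\|^2+C\eta\big(\|(B+\alpha)^{-1/2}\zeta\|^2+M^2+\sigma^2+R^2\big). \tag{23}
$$
No independence between $d$ and the noise has been used.

*Step 2. Expectations.* The $\zeta_i$ are independent and centered. Lemma 4.2(a) and Doob's inequality give
$$
\mathbb E\|(B+\alpha)^{-1/2}\zeta\|^2+\mathbb EM^2\le\frac{CD}{N^2}\sum_i|A_iv_k|\le\frac{CD}NF_n .
$$
Iterate (23) over $n=\lceil1/(\eta\alpha)\rceil$ cycles. By proposition 4.3,
$$
\mathbb E\|d_{nN}\|^2\le C\Big(\alpha^{2\mu}+\frac DN\alpha^{\mu-1/2}+\frac{\sigma^2+(D/N)^2}\alpha\Big),\qquad\|V_n\|\le C\alpha^\mu .
$$
The middle term is at most $\alpha^{2\mu}+(D/N)^2/\alpha$, and $\sigma\le\tau-1+D/N$. Finally, lemma 2.1(b) gives
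$$
\|e_{k_*}\|\le\|e_{nN}\|\le\|V_n\|+\|d_{nN}\|,
$$
whether or not the algorithm has stopped by step $nN$. This proves (21). ∎

**Remark 4.6 (The cap must tend to zero).** In [10] the cap serves the convergence proof. Here it is needed for accuracy, as the following example shows.

Let $X=\mathbb R^2$, $m=1$, $N\ge2$, $\delta_i=1$ and $\tau\le6/5$, with uniform noise. Let $A_0$ be the row $(1,1)/\sqrt2$, let all other rows be $(1,0)$, and let $e_0=(1,0)$. The classical source condition holds with $\mu=1/2$ and $\rho=\sqrt2$.

With probability $1/4$ we have $\xi_0\le-1/2$. The first step is then computed, and its length is at least
$$
L=\min\{(1-\bar{\bar p})/5,\ \lambda_{\max}/(1+\lambda_{\max})\}.
$$
Since $\|e_k\|\le1$, the residual of equation $0$ never falls below $-1/2$. Every computed step for this equation therefore decreases the second coordinate of the error, and the other equations leave that coordinate unchanged. The final error of algorithm 1 is at least $L/\sqrt2$, however large $N$ is.

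## 5. Optimality and an application

### 5.1. Lower bounds

Let $\beta_1\ge\beta_2\ge\dots$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_j$. Define the *risk* of an estimator $\hat x$ as the supremum of $\mathbb E\|\hat x-x^\star\|^2$ over
$$
x^\star\in\mathcal M=\{x_0+B^\mu w:\|w\|\le\rho\}.
$$

**Theorem 5.1.** *Let $N\ge2$, and suppose that $1/K\le j^{1/\nu}\beta_j\le K$ for $1\le j\le N$.*

*(a) Let $0<\gamma<2$ and $\delta_i=1$. Let the $\xi_i$ be independent, with density proportional to $(1-|\xi|^2)^{\gamma-1}$ on the unit ball. Every estimator has risk at least $c\,\alpha(\gamma)^{2\mu}$.*

*(b) Let the $\xi_i$ be independent with a common nonzero isotropic law having a finite fourth moment. Every fixed affine function of $(y_i^\delta)_i$ has risk at least $c\,\alpha(2)^{2\mu}$. The same holds for the iT method applied to the unsplit system, however its multipliers and stopping index are chosen.*

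*The constant $c>0$ depends only on $m,\mu,\nu,\rho,K$ and the noise law.*

The law in (a) satisfies (N1) and (12), and for $\gamma=1$ it satisfies (N2). Under (A3), corollary 3.3 and theorem 4.5 are therefore of optimal order for these laws.

**Proof.** We use standard facts about entropy $h$, Fisher information $J$ and mutual information $I$ from [6].

*Step 1. Information in one equation.* Let $W$ be a centered Gaussian vector in $\mathbb R^m$ with $\mathbb E|W|^2=s^2$, independent of the noise $\xi$ in (a). We claim that
$$
I(W;W+\xi)\le Cs^\gamma. \tag{24}
$$
Choose a smooth function $\chi$ supported in $[1/2,2]$ with $\sum_{l\ge0}\chi(2^lt)^2=1$ for $0<t\le1$. Multiplying the density by $\chi(2^l(1-|\xi|^2))^2$ writes it as a mixture of laws of vectors $\xi^{(l)}$. Their weights are $\pi_l\asymp2^{-\gamma l}$, and differentiating the square roots of their densities gives $J(\xi^{(l)})\le C4^l$.

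Revealing $l$ can only increase the information. For a standard Gaussian vector $Z$, de Bruijn's identity and the convexity of $J$ give
$$
h(\xi^{(l)}+W)-h(\xi^{(l)})\le h(\xi^{(l)}+sZ)-h(\xi^{(l)})\le\frac12\int_0^{s^2}\min\{C4^l,m/t\}\,dt .
$$
Thus $I(W;W+\xi)\le C\sum_l2^{-\gamma l}\log(1+C4^ls^2)$, which proves (24). For Gaussian noise, (24) holds with $\gamma=2$.

*Step 2. Proof of (a) and of the affine case.* Put $\alpha=\alpha(\gamma)$ and $d=\lceil\alpha^{-\nu}/4\rceil$. Then $2d\le N$ and $\beta_d\asymp\beta_{2d}\asymp\alpha$. Let $V$ be the span of $u_{d+1},\dots,u_{2d}$, and let $\mathcal K$ be its ball of radius $r=\rho\beta_{2d}^\mu$. Then $x_0+\mathcal K\subset\mathcal M$.

Let $\Theta=x^\star-x_0$ be a centered isotropic Gaussian vector in $V$ with $\mathbb E\|\Theta\|^2=\epsilon^2r^2$. The data blocks are independent given $\Theta$. By (24) and Jensen's inequality,
$$
I(\Theta;y^\delta)\le\sum_iI(\Theta;y_i^\delta)\le CN(\epsilon^2r^2\beta_d)^{\gamma/2}\le C\epsilon^\gamma d .
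$$
Fix $\epsilon\le1/10$ so that this is at most $d/2$. The Gaussian rate–distortion bound shows that every estimator $\hat\Theta$ has $\mathbb E\|\hat\Theta-\Theta\|^2\ge e^{-1}\epsilon^2r^2$.

Given $\hat x$, let $\hat\Theta$ be the projection of $\hat x-x_0$ onto $\mathcal K$. On $\{\Theta\in\mathcal K\}$ this does not increase the error. The complementary event contributes at most $4\mathbb E\|\Theta\|^4/r^2\le12\epsilon^4r^2$. So the risk is at least $\epsilon^2r^2/5$, which proves (a).

The risk of an affine estimator depends only on the first two moments of the noise. We may therefore assume that the noise is Gaussian and repeat the argument with $\gamma=2$.

*Step 3. The iT method.* Define $d$ and $r$ as above with $\gamma=2$, and take $x^\star-x_0=ru_{2d}$. Every iT iterate $\hat x$ satisfies
$$
\langle\hat x-x_0,u_j\rangle=\varphi_j\big(\langle x^\star-x_0,u_j\rangle+\varepsilon_j\big),\qquad \varepsilon_j=\frac1{N\beta_j}\sum_i\langle\xi_i,A_iu_j\rangle,
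$$
with possibly random filter factors $1\ge\varphi_1\ge\varphi_2\ge\dots\ge0$. Here $\mathbb E\varepsilon_j^2\asymp1/(N\beta_j)$ and $\mathbb E\varepsilon_j^4\le C(\mathbb E\varepsilon_j^2)^2$.

Thus $S=\sum_{j<2d}\varepsilon_j^2$ has $\mathbb ES\ge cr^2$ and $\mathbb ES^2\le C(\mathbb ES)^2$, while $\mathbb E\varepsilon_{2d}^2\le Cr^2$. By the Paley–Zygmund and Markov inequalities, the event $\{S\ge cr^2,\ |\varepsilon_{2d}|\le C_1r\}$ has probability at least $c$ for suitable constants.

On this event, if $\varphi_{2d}\le1/(2+2C_1)$, the error in the direction $u_{2d}$ is at least $r/2$. Otherwise the squared error is at least $\varphi_{2d}^2S\ge cr^2$. ∎

### 5.2. Image deblurring

Let $X=L^2(\mathbb T^2)$. Let $P$ be a real point spread function with $\|P\|_{L^2}\le1$ and
$$
|\hat P(j)|\asymp(1+|j|)^{-a},\qquad a>1.
$$
Sample $P*x$ on the uniform $n\times n$ grid, and group the pixels in any way into $N=n^2/m$ blocks of size $m$. Let $A_ix$ be the $i$th block multiplied by $m^{-1/2}$. Then
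$$
\|x\|_B^2=\sum_{j\in\Gamma}\Big|\sum_{l\in\mathbb Z^2}\hat P(j+nl)\hat x(j+nl)\Big|^2, \tag{25}
$$
where $\Gamma$ is the centered box of $n^2$ frequencies. The nonzero eigenvalues of $B$ are $\sum_l|\hat P(j+nl)|^2\asymp(1+|j|)^{-2a}$ for $j\in\Gamma$. By translation invariance all pixels have the same leverage, so
$$
D(\alpha)\le\max\{1,\operatorname{tr}B(B+\alpha)^{-1}\}\le Q\alpha^{-1/a}.
$$
Thus (A3) and the eigenvalue hypothesis of theorem 5.1 hold with $\nu=1/a$.

Let $B_\infty$ be the Fourier multiplier with symbol $|\hat P|^2$. Separating the terms with $l=0$ in (25) gives $B_\infty\preceq2B+CN^{-a}$. For $\alpha\ge N^{-a}$ and $\mu\le1/2$, the Löwner–Heinz inequality then gives $B_\infty^{2\mu}\preceq C(B+\alpha)^{2\mu}$. Consequently, if $x^\star-x_0$ lies in a ball of $H^b(\mathbb T^2)$ with $0<b\le a$, assumption (A2) holds with $\mu=b/(2a)$ and $\alpha=\alpha(\gamma)$, for every $\gamma\ge0$.

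With the parameters prescribed in corollary 3.3 and theorem 4.5, we obtain the following root mean squared errors. The noise law is fixed as $N$ grows.

| Noise and noise levels | Method | Error |
|---|---|---|
| any isotropic law, $\delta_i=\lvert\xi_i\rvert>0$ | algorithm 2 | $O(N^{-b/2})$ |
| (N1) and (12) | algorithm 2 | $O(N^{-b/(2+\gamma(a+b))})$ |
| (N2), for example uniform; $b<a$ | algorithm 1 | $O(N^{-b/(2+a+b)})$ |

For comparison, the rate in theorem 5.1(b) is $N^{-b/(2+2a+2b)}$, whose exponent is less than half of that in the first row.

The first row cannot be improved even with exact data. The real trigonometric polynomials of degree at most $n$ in each variable form a space of dimension greater than $n^2$. One of them, say $g$, therefore has zero data and $\|g\|_{H^b}=1$. It satisfies $\|g\|_{L^2}\ge cN^{-b/2}$, and no method can distinguish $x_0+g$ from $x_0-g$.

## 6. Conclusions and future work

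For large systems with random noise, the individual noise levels carry information that a Kaczmarz method can use, and that affine estimators and the iT method cannot. For the anchored rriTK method, a quantile of the slack takes the place of the noise level. For the original method, a small multiplier cap and a threshold close to the noise bound give the minimax rate under uniform noise.

There is also a consequence for numerical testing. Simulated noise is often scaled to a prescribed norm in each equation, and that norm is then passed to the algorithm as $\delta_i$. This is the case $\gamma=0$. With many equations and $\tau$ near one, such a test can give errors far below those attainable when the individual noise sizes are unknown.

The results have limits. The constants depend on the block size $m$, and infinite-dimensional data blocks are not covered. We do not treat source conditions beyond $\mu=1/2$. The analysis of the unmodified method is restricted to (N2) and $\mu<1/2$. Our estimates concern accuracy only, and the available bound on the number of steps grows as $\tau\to1$. Sharp bounds on the work in this regime, and extensions to nonlinear systems, remain open.

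## References

[1] Bahmani S and Romberg J 2017 Phase retrieval meets statistical learning theory: a flexible convex relaxation *Proc. Mach. Learn. Res.* **54** 252–60

[2] Bauschke H H and Combettes P L 2001 A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces *Math. Oper. Res.* **26** 248–64

[3] Bissantz N, Hohage T, Munk A and Ruymgaart F 2007 Convergence rates of general regularization methods for statistical inverse problems and applications *SIAM J. Numer. Anal.* **45** 2610–36

[4] Blanchard G and Mücke N 2018 Optimal rates for regularization of statistical inverse learning problems *Found. Comput. Math.* **18** 971–1013

[5] Boiger R, Leitão A and Svaiter B F 2020 Range-relaxed criteria for choosing the Lagrange multipliers in nonstationary iterated Tikhonov method *IMA J. Numer. Anal.* **40** 606–27

[6] Cover T M and Thomas J A 2006 *Elements of Information Theory* 2nd edn (Hoboken, NJ: Wiley)

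[7] De Cezaro A, Baumeister J and Leitão A 2011 Modified iterated Tikhonov methods for solving systems of nonlinear ill-posed equations *Inverse Problems Imaging* **5** 1–17

[8] DeVore R A and Temlyakov V N 1996 Some remarks on greedy algorithms *Adv. Comput. Math.* **5** 173–87

[9] Dolbeault M, Krieg D and Ullrich M 2023 A sharp upper bound for sampling numbers in $L_2$ *Appl. Comput. Harmon. Anal.* **63** 113–34

[10] Filippozzi R, Rabelo J C, Boiger R and Leitão A 2021 A range-relaxed criteria for choosing the Lagrange multipliers in the iterated Tikhonov Kaczmarz method for solving systems of linear ill-posed equations *Inverse Problems* **37** 045005

[11] Goldstein T and Studer C 2018 PhaseMax: convex phase retrieval via basis pursuit *IEEE Trans. Inf. Theory* **64** 2675–89

[12] Gross D 2011 Recovering low-rank matrices from few coefficients in any basis *IEEE Trans. Inf. Theory* **57** 1548–66

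[13] Haltmeier M, Leitão A and Scherzer O 2007 Kaczmarz methods for regularizing nonlinear ill-posed equations I: convergence analysis *Inverse Problems Imaging* **1** 289–98

[14] Haugazeau Y 1968 *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes* Thèse, Université de Paris

[15] Jahn T, Pillaud-Vivien L and Schertzer A 2026 Minimax-optimal early stopping for SGD via the discrepancy principle, arXiv:2609.11273

[16] Jirak M, Meister A and Reiß M 2014 Adaptive function estimation in nonparametric regression with one-sided errors *Ann. Statist.* **42** 1970–2002

[17] Kindermann S and Leitão A 2014 Convergence rates for Kaczmarz-type regularization methods *Inverse Problems Imaging* **8** 149–72

[18] Kyng R, Luh K and Song Z 2020 Four deviations suffice for rank 1 matrices *Adv. Math.* **375** 107366

[19] Marcus A W, Spielman D A and Srivastava N 2015 Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem *Ann. Math.* **182** 327–50

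[20] Nitzan S, Olevskii A and Ulanovskii A 2016 Exponential frames on unbounded sets *Proc. Am. Math. Soc.* **144** 109–18

[21] Oliveira R I 2016 The lower tail of random quadratic forms with applications to ordinary least squares *Probab. Theory Relat. Fields* **166** 1175–94

[22] Powell A M and Whitehouse J T 2016 Error bounds for consistent reconstruction: random polytopes and coverage processes *Found. Comput. Math.* **16** 395–423

[23] Rangan S and Goyal V K 2001 Recursive consistent estimation with bounded noise *IEEE Trans. Inf. Theory* **47** 457–64

[24] Yi Y and Neykov M 2024 Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise *Bernoulli* **30** 534–53
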